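# Learning from Biased Positive and Unlabeled Data with Fewer Examples than Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive and unlabeled data, the chance that a positive example receives a label often depends on some of its attributes. These attributes divide the data into $K$ strata, each with its own unknown labeling probability, and $K$ is exponential in their number. This paper determines how the amount of data needed by an efficient learner grows with $K$. We consider linear classifiers with an unknown link function, under a quantitative form of the positive subdomain assumption. A method that matches labeled with unlabeled examples learns the class probabilities in polynomial time from $K^{2/3}$ examples, up to factors that are polynomial in the other parameters. It never estimates a labeling probability. Under the Learning With Errors assumption, no polynomial-time learner achieves a smaller exponent. When the strata are about equally frequent, the optimal exponent is $1/2$. When unlabeled examples can be drawn from a chosen stratum, the dependence on $K$ disappears.

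## 1 Introduction

Many datasets record only that something is the case. A fraud database lists the transactions that were caught, and a species atlas lists the places where an animal was seen. The remaining examples are a mixture of both classes. Training a classifier on such data is known as positive and unlabeled (PU) learning.

Much of the theory assumes that all positive examples are equally likely to be labeled [10]. This is rarely true, because some branches are audited more often than others and some regions attract more observers. Bekker, Robberechts and Davis [5] therefore proposed the *Selected At Random (SAR)* assumption. It lets the labeling probability, called the *propensity score*, depend on a subset of the attributes.

They describe two ways to learn when the propensity score is unknown. The first solves a separate problem in each *stratum*, that is, for each configuration of those attributes. It needs data from nearly every stratum, and thirty binary attributes already give a billion strata. The second fits the classifier and a model of the propensity score by expectation maximization. It needs a correct model, and it is not guaranteed to reach the optimum of its non-convex objective. To our knowledge, no efficient method is known to avoid both drawbacks.

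This paper gives such a method and shows that its dependence on the number of strata $K$ is optimal. The propensity score may be an arbitrary function of the stratum, subject to a lower bound on the label rate, and the attribute distribution may differ between strata. The table summarizes the results, omitting factors that are polynomial in the other parameters.

| Setting | Examples used in polynomial time | Lower bound |
|---|---|---|
| Arbitrary, unknown stratum frequencies | $K^{2/3}$ (Theorem 5) | No smaller exponent in polynomial time, under LWE (Theorem 7) |
| Roughly equal frequencies | $K^{1/2}$ (Theorem 5) | $K^{1/2}$ for every learner (Theorem 6) |
| Unlabeled examples available by stratum | Independent of $K$ (Theorem 2) | |

The selection bias can thus be removed even when the sample is too small to contain one example from each stratum.

## 2 Preliminaries

An example consists of attributes $x\in\mathbb R^d$ with $\|x\|\le1$, a hidden class $y\in\{0,1\}$ and an observed label $s\le y$. The learner receives independent copies of $(x,s)$. A known subset of the attributes, the *propensity attributes*, determines the stratum $z\in\{1,\dots,K\}$. Following [5], we assume
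$$\Pr(s=1\mid y=1,x)=e_z,$$
with unknown $e_1,\dots,e_K$.

We write $f(x)=\Pr(y=1\mid x)$, $p_z=\Pr(z)$ and $\pi_z=\Pr(y=1\mid z)$. Expectation over stratum $z$ is denoted $\mathbb E_z$. Expectation over its positive examples is $\mathbb E_z^+[g]=\mathbb E_z[fg]/\pi_z$. Within a stratum, labeled examples have the same distribution as positive examples.

A model $h$ with values in $[0,1]$ is evaluated by
$$\mathrm{MSE}(h)=\sum_zp_z\,\mathrm{MSE}_z(h),\qquad \mathrm{MSE}_z(h)=\mathbb E_z[(h-f)^2].$$

## 3 Assumptions on the Classifier

A low propensity score can only be told apart from a low class probability under an additional assumption. The usual one is that every stratum has a *positive subdomain*, where $f=1$ [4,5]. We use a quantitative version.

**Definition (Regular Distribution).** Let $\gamma,\beta\in(0,1]$ and $L\ge1$. A distribution is *$(\gamma,L,\beta)$-regular* if it has the following properties.

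- **A1 (Linear classifier).** There are a vector $w^*$ with $\|w^*\|\le1$ and a function $\psi^*:[0,1]\to[-1,1]$ with
$$\gamma(v-u)\le\psi^*(v)-\psi^*(u)\le L(v-u)\qquad(u\le v),$$
such that $f(x)=\phi(w^*\cdot x)$. The link $\phi$ is the inverse of $\psi^*$, extended by $0$ below $\psi^*(0)$ and by $1$ above $\psi^*(1)$.
- **A2 (Certain centroid).** In every stratum, $\mathbb E_z^+[w^*\cdot x]\ge\psi^*(1)+\gamma$.
- **A3 (Label rate).** In every stratum, $\Pr(s=1\mid z)=e_z\pi_z\ge\beta$.

The learner knows $\gamma,L,\beta$, but neither $w^*$ nor the link. The classifier may use the propensity attributes. Assumption A2 places the centroid of each stratum's positive examples inside the positive subdomain. It covers three familiar situations.

**Separable classes.** If $w^*$ separates the classes with margin $\gamma$, then A1 and A2 hold with $\psi^*(v)=\gamma(v-1)$ and $L=1$.

**An attribute that gives certainty.** This is the motivating example of [4]. Suppose that an additional binary attribute $b$ implies $y=1$ and is present in at least a fraction $\alpha$ of each stratum, and that A1 describes the examples with $b=0$. Then the score $(\alpha\, w^*\cdot x+3b)/5$ on the attributes $(x,b)/\sqrt2$ satisfies A1 and A2, with $\alpha\gamma/5$ in place of $\gamma$. The learner need not know which attribute is $b$.

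**A positive subdomain with a margin.** This case reduces to A2 by adding products of attributes.

**Proposition 1 (Positive Subdomain).** *Assume A1 and A3. Suppose that in every stratum at least a fraction $\alpha>0$ of the examples satisfies $w^*\cdot x\ge\psi^*(1)+c\,(\psi^*(1)-\psi^*(0))$, where $c>0$. Let $k$ be the least positive odd integer with $\alpha(1+c)^k\ge3$. After replacing $x$ by $((x,1)/\sqrt2)^{\otimes k}$, the distribution is $(\tfrac12(\gamma/2)^{k+1},L,\beta)$-regular.*

For fixed $\alpha$ and $c$, all bounds below therefore remain polynomial.

## 4 Learning by Matching

Two examples from the same stratum share their propensity score. If one of them is certainly positive, it can act as a yardstick for the other. The difficulty is that the learner does not know which examples are certainly positive. We let the current model nominate them, and choose their weights so that wrong nominations do no harm.

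A model is a pair $\theta=(w,\psi)$ of a weight vector and an absolutely continuous function on $[0,1]$, with the Hilbert norm
$$\|\theta\|^2=\|w\|^2+\psi(0)^2+\int_0^1\psi'(u)^2\,du .$$
The function $\psi$ need not be monotone. For $k_v(u)=1+\min(u,v)$ we have $\langle\psi,k_v\rangle=\psi(v)$. The true model $\theta^*=(w^*,\psi^*)$ has norm at most $2L$.

**Definition (Prediction and Surplus).** The prediction $h(x)$ of a model is the largest $v\in[0,1]$ with $\psi(v)\le w\cdot x$, or $0$ if there is none. Its *surplus* and its feature vector are
$$\omega(x)=\max\{0,\;w\cdot x-\psi(1)\},\qquad \Phi(x)=(x,\,-k_{h(x)}).$$

The surplus measures how far an example lies inside the model's positive subdomain. It is the weight that the example receives as a yardstick.

Both methods below start from $\theta_1=0$ and process $T$ independent labeled examples. Step $t$ computes a direction $g_t$ from the functions $h,\omega,\Phi$ of $\theta_t$ and sets
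$$\theta_{t+1}=\Pi\Big(\theta_t+\frac{2L}{V\sqrt T}\,g_t\Big).\tag{1}$$
Here $\Pi$ projects onto the ball of radius $2L$, and $V$ is specified in each case. The output $\bar h$ is the average of the predictions $h_1,\dots,h_T$.

Each $\psi_t$ is piecewise linear, with at most one breakpoint per example used. Training and prediction thus take time polynomial in $d$ and the number of examples.

We distinguish two cases, according to where the unlabeled partners come from. The appendix contains the proofs.

### 4.1 Case 1: Unlabeled Examples Available by Stratum

Sometimes the whole unlabeled population is at hand, such as all cells of a map. The learner can then draw examples from any stratum. Given a labeled example $x_1$, it draws $x_2,\dots,x_m$ from the same stratum, regardless of their labels, and uses
$$g_t=\Phi(x_1)-\frac{\omega(x_1)}{\sum_{j=1}^m\omega(x_j)}\sum_{i=1}^mh(x_i)\Phi(x_i),\qquad V=4m,$$
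with $0/0=0$. This method also tolerates a misspecified link.

**Theorem 2 (Group Matching Bound).** *Assume regularity, with the equality in A1 weakened to $|f(x)-\phi(w^*\cdot x)|\le\eta$. Then*
$$\mathbb E\,\mathrm{MSE}(\bar h)\le\frac1{\beta^2\gamma}\Big(4\eta+\frac4{\sqrt m}+\frac{8Lm}{\sqrt T}\Big).$$

The bound does not involve $K$, and it holds equally for continuous propensity attributes. It applies to logistic regression, which is the classifier used in [5].

**Corollary 3 (Logistic Regression).** *Let $f(x)=1/(1+\exp(-v\cdot x))$ with $\|v\|\le B$ and $B\ge1$, and let $\varepsilon\in(0,1)$. Assume A3, and that $\mathbb E_z^+[v\cdot x]\ge1+\ln(8B/(\beta^2\varepsilon))$ in every stratum. Then group matching reaches expected MSE at most $\varepsilon$ in time polynomial in $d$, $B$, $1/\beta$ and $1/\varepsilon$.*

Average log-odds of order $\ln(1/\varepsilon)$ cannot be avoided. A constant classifier with log-odds $\Lambda$ and propensity score $1$ generates the same data as one with log-odds $\Lambda+1$ and a slightly lower propensity score. Their class probabilities differ by order $\exp(-\Lambda)$.

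### 4.2 Case 2: Only a Random Sample Available

With far fewer than $K$ examples, a labeled example may have one partner at best. The surplus can then no longer be normalized within a stratum. Moreover, frequent strata supply most of the pairs, so even a small bias in their contribution could outweigh the rare strata. The next result shows that no stratum's pairs contribute negatively.

**Proposition 4 (Pair Inequality).** *Assume regularity. Take any function $h$ into $[0,1]$, any bounded $\omega\ge0$ and any $\kappa\in(0,1]$, and put $r(x)=w^*\cdot x-\psi^*(h(x))$. Let $x^+$ be a labeled example and $x$ an independent random example, both from stratum $z$. Define*
$$D_z=\mathbb E\big[\omega(x)r(x^+)-\omega(x^+)h(x)r(x)\big],\qquad D^0_z=\mathbb E\big[\mathbf 1[\omega(x^+)\le\kappa]\,r(x^+)\big].$$
*Then*
$$D_z=\mathbb E_z[\omega(1-f)]\;\mathbb E_z^+[r]+\mathbb E_z^+[\omega]\;\mathbb E_z[(f-h)r]\ \ge\ 0.\tag{2}$$
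*Moreover, with $A=3L^2/(\kappa^2\gamma^2\beta)$,*
$$A\,D_z+D_z^0\ \ge\ \tfrac\gamma2\,\mathrm{MSE}_z(h)-\kappa.\tag{3}$$

The first term of (2) is caused by yardsticks that are not certainly positive, and A2 gives it the helpful sign. The term $D^0_z$ takes care of strata in which the model has nominated almost no yardsticks.

**Pair matching.** Let $\varepsilon\in(0,1)$, and let $p_{\max}$ be a known upper bound on the stratum frequencies. The value $p_{\max}=1$ is always allowed. Set
$$\kappa=\frac{\varepsilon\beta\gamma}{18},\quad n=\frac{2T}{\beta\kappa},\quad q=\frac13\min\Big(1,\frac{2T}K\Big),\quad u=\min(1,np_{\max}),\quad V=\frac{18LA\sqrt u}{q}.$$

First, draw a pool of $\mathrm{Poisson}(n)$ examples and ignore their labels. In each step, draw fresh examples until a labeled one $x^+$ appears. If the pool still contains examples from its stratum, remove the first of them, $x$, and use
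$$g_t=\mathbf 1[\omega(x^+)\le\kappa]\,\Phi(x^+)+\frac Aq\Big(\omega(x)\Phi(x^+)-\omega(x^+)h(x)\Phi(x)\Big).$$
Otherwise, use only the first term.

**Theorem 5 (Pair Matching Bound).** *Let $C=(36L^2A/\kappa)^2$. For every $(\gamma,L,\beta)$-regular distribution, pair matching achieves $\mathbb E\,\mathrm{MSE}(\bar h)\le\varepsilon$ in each of the following cases:*

1. *$p_{\max}=1$ and $T=\lceil9CK^{2/3}\rceil$;*
2. *$p_{\max}=b/K$ and $T=\lceil9C\sqrt{bK/(\beta\kappa)}\,\rceil$.*

*The expected number of examples is at most $n+T/\beta$. This is $K^{2/3}$, respectively $\sqrt{bK}$, times a polynomial in $L/(\gamma\beta\varepsilon)$.*

By Markov's inequality, a fixed budget of examples costs a further factor $1/\varepsilon$ and adds at most $\varepsilon$ to the error.

## 5 Limits of Learning under the SAR Assumption

Both exponents in Theorem 5 are optimal. The square root is a limit on information, and the exponent $2/3$ is a limit on computation.

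### 5.1 A Limit for All Learners

Until some stratum has been seen twice, differences between the propensity scores can imitate a different classifier.

**Theorem 6 (Statistical Lower Bound).** *For every learner that uses at most $\sqrt K$ examples, there is a $(\frac1{10},1,\frac15)$-regular distribution with equally frequent strata on which its expected MSE is at least $1/800$.*

### 5.2 A Limit for Efficient Learners

We use the standard decision form of the Learning With Errors (LWE) assumption, with the secret drawn from the noise distribution [19,1,18]. Let $\chi$ be the discrete Gaussian on $\mathbb Z$ with standard deviation $2\sqrt N$.

**Assumption (LWE).** Let $Q=Q(N)\ge N^3$ be polynomially bounded, and draw $\sigma\sim\chi^N$ once. Consider independent samples $(a,\ a\cdot\sigma+\xi\bmod Q)$, with $a$ uniform on $\mathbb Z_Q^N$ and $\xi\sim\chi$. No randomized polynomial-time algorithm distinguishes them from uniform samples with constant advantage.

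**Theorem 7 (Computational Lower Bound).** *Assume LWE, and fix $\delta\in(0,2/3)$ and $c>0$. No learner has all of the following properties.*

- *It uses at most $K^{2/3-\delta}(d/(\gamma\varepsilon))^c$ examples.*
- *It trains and predicts in time polynomial in $K$, $d$, $1/\gamma$ and $1/\varepsilon$.*
- *It has expected MSE at most $\varepsilon$ on all $(\gamma,1,\frac15)$-regular distributions.*

*This holds even if the classes are separable with margin $\gamma$ and all propensity scores lie in $[\frac14,\frac45]$.*

For separable classes, a learner with unlimited time needs only $\tilde O(d/(\beta\varepsilon))$ examples, whatever $K$ is [16]. The barrier in Theorem 7 is therefore entirely computational.

The exponent arises as follows. Under LWE, isolated examples can be made useless to an efficient learner, so it must rely on examples that share a stratum. Among $n$ examples, the rare strata produce about $n^2/K$ pairs. The frequent strata can produce about $n$ uninformative pairs, whose fluctuations have size $\sqrt n$. The two quantities meet at $n=K^{2/3}$.

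## 6 Related Work

The closest work is that of Bekker and Davis [4] and Bekker et al. [5], who introduced the setting and the reduction by strata. The first term of our pair update serves the same purpose as the heuristic decay of the propensity scores in [4].

Later theory for SAR data is mainly statistical. Coudray et al. [7] bound the risk given knowledge of the propensity score. Gerych et al. [12] study when that score is identifiable. Furmańczyk et al. [11] and Rejchel et al. [20] assume that both functions are logistic and analyze minimizers of a non-convex risk. Mansouri and Ben-David [16] bound the sample size for separable classes, without an efficient algorithm. Our results bound the running time as well, and they use no model of the propensity score.

Separable SAR data is an instance of Massart noise. For halfspaces, efficient learners reach an error equal to the upper bound on the noise rate [8], while reaching the optimal error is hard under subexponential LWE [9]. Theorem 5 shows how much data is needed before the strata remove this obstacle. Menon et al. [17] efficiently handle a different kind of noise, which depends on the classifier's own score.

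Several of our tools are borrowed. Matching to remove stratum effects is classical in epidemiology [6]. The use of a monotone link comes from the Isotron and GLM-tron [15,14], and (1) is online gradient descent [25]. Testing residuals against the inverse link is related to [13], and choosing a prediction as a root is the device of defensive forecasting [24]. The new ingredients of the method are the surplus weights and the inequalities (2) and (3).

Theorem 6 is a birthday argument in the spirit of [21]. Theorem 7 combines the frequent and rare elements used in lower bounds for distribution testing [3,23] with the idea of encoding LWE by polynomial thresholds [9,22]. Our encoding passes through random linear disequations, a problem related to the structured noise studied in [2].

## 7 Conclusions

We studied efficient PU learning when the labeling probability is an unknown function of the propensity attributes. For regular distributions, the required sample size grows as $K^{2/3}$, where the lower bound assumes LWE. It grows as $K^{1/2}$ for balanced strata, and it does not grow with $K$ when unlabeled examples are available by stratum.

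The results have limitations. The propensity attributes must be known, and A2 is stronger than the mere existence of a positive subdomain. Theorem 5 needs a link that reaches $0$ and $1$, so the logistic link is covered only in Case 1. The polynomial factors are large and have not been optimized, and we have not evaluated the methods empirically.

## Appendix

### A Common Facts

**The current model.** Since $\|k_v\|^2=1+v$, we have $\|\Phi(x)\|\le2$. On the ball of radius $2L$ we also have $\omega(x)\le4L$. Furthermore,
$$\langle\theta,\Phi(x)\rangle\le\omega(x),\qquad h(x)\,\langle\theta,\Phi(x)\rangle=\omega(x).\tag{4}$$
To see this, note that $\langle\theta,\Phi(x)\rangle=w\cdot x-\psi(h(x))$. If $w\cdot x\ge\psi(1)$, then $h(x)=1$ and the inner product equals $\omega(x)$. Otherwise $\omega(x)=0$. In that case either $\psi(h(x))=w\cdot x$ by continuity, or $h(x)=0$ and the inner product is negative.

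**The true model.** Write $f_0(x)=\phi(w^*\cdot x)$ and $r(x)=w^*\cdot x-\psi^*(h(x))=\langle\theta^*,\Phi(x)\rangle$. For any function $h$ into $[0,1]$, A1 and A2 give
$$|r|\le2,\qquad \mathbb E_z^+[r]\ge\gamma.\tag{5}$$
Decompose $r=[w^*\cdot x-\psi^*(f_0)]+[\psi^*(f_0)-\psi^*(h)]$. The first bracket is zero if $0<f_0<1$, nonnegative if $f_0=1$, and nonpositive if $f_0=0$. Hence
$$(f_0-h)\,r\ge\gamma(f_0-h)^2,\qquad r\ge-L|f_0-h|\ \text{ wherever }f_0>0.\tag{6}$$

**Regret.** Let $\zeta=2L/(V\sqrt T)$. Projection does not increase the distance to $\theta^*$, so
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\zeta\langle\theta^*-\theta_t,g_t\rangle+\zeta^2\|g_t\|^2 .$$
If $\mathbb E\|g_t\|^2\le V^2$ for all $t$, summing gives
$$\frac1T\sum_{t=1}^T\mathbb E\langle\theta^*-\theta_t,g_t\rangle\le\frac{2LV}{\sqrt T}.\tag{7}$$

We work in exact arithmetic. Finite precision is harmless: (5) and (6) hold for arbitrary $h$, and rounding changes (4) and (7) by amounts that are exponentially small in the number of bits.

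### B Proof of Proposition 1

Let $t_0=\psi^*(0)$ and $\ell=\psi^*(1)-t_0\in[\gamma,2]$. Put $a(x)=(w^*\cdot x-t_0)/\ell$ and $\tilde x=(x,1)/\sqrt2$. Both $a$ and the constant $1$ are linear in $\tilde x$, with weights of norm at most $2/\gamma$.

The polynomial $F(a)=a+a^k$ is increasing. The function $F(a(x))$ is linear in $\tilde x^{\otimes k}$, with weights of norm at most $R=2(2/\gamma)^k$. Use $F(a(x))/R$ as the new score and $F((\psi^*-t_0)/\ell)/R$ as the new inverse link. They define the same $f$. The slopes of the new inverse link lie between $\gamma/(2R)$ and $(k+1)L/(\gamma R)\le L$, and its range is $[0,2/R]$.

Positive examples have $a\ge0$. In each stratum, at least a fraction $\alpha$ of them have $a\ge1+c$, because $f=1$ on that event. Their mean score is thus at least $\alpha(1+c)^k/R\ge3/R$. This proves regularity with parameter $\gamma/(2R)=\frac12(\gamma/2)^{k+1}$. ∎

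### C Proofs of Theorem 2 and Corollary 3

We have $\|g_t\|\le2+2m\le V$, and (4) gives $\langle\theta_t,g_t\rangle\le\omega(x_1)-\omega(x_1)=0$.

Condition on the past and on the stratum $z$. The labeled example has density $f/\pi_z$ with respect to the stratum. We can therefore take all of $x_1,\dots,x_m$ to be independent draws from the stratum, insert the factor $f(x_1)/\pi_z$, and symmetrize over the indices. This gives
$$\pi_z\,\mathbb E[\langle\theta^*,g_t\rangle\mid z]=\mathbb E[\lambda X+(1-\lambda)Y],$$
where
$$\lambda=\frac{\sum_i\omega(x_i)f(x_i)}{\sum_i\omega(x_i)},\quad X=\frac1m\sum_i(f(x_i)-h(x_i))\,r(x_i),\quad Y=\frac1m\sum_if(x_i)r(x_i).$$

By (5) and (6),
$$\mathbb EX\ge\gamma\,\mathbb E_z[(f_0-h)^2]-2\eta\ge\gamma\,\mathrm{MSE}_z(h)-4\eta,\qquad \mathbb EY\ge\pi_z\gamma\ge\beta\gamma.$$
Both $X$ and $Y$ have standard deviation at most $2/\sqrt m$. Since $\lambda\in[0,1]$,
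$$\mathbb E[\lambda X+(1-\lambda)Y]\ge\mathbb E\min(X,Y)\ge\beta\gamma\,\mathrm{MSE}_z(h)-4\eta-4/\sqrt m .$$

A labeled example falls in stratum $z$ with probability $p_ze_z\pi_z/\Pr(s=1)$, and $e_z\in[\beta,1]$. Hence
$$\Pr(s=1)\,\mathbb E\langle\theta^*,g_t\rangle\ge\beta^2\gamma\,\mathbb E\,\mathrm{MSE}(h_t)-4\eta-4/\sqrt m .$$
Average over $t$, and apply (7) and the convexity of the MSE. This proves Theorem 2. ∎

For the corollary, let $\tau=\ln(8B/(\beta^2\varepsilon))$ and $\eta=1/(1+\exp\tau)\le1/9$. The hypothesis implies $\tau+1\le B$. Take
$$w^*=v/B,\qquad \psi^*(u)=\operatorname{logit}\big(\eta+(1-2\eta)u\big)/B.$$
Then $|f-f_0|\le\eta$ and $\psi^*(1)=-\psi^*(0)=\tau/B$. The slopes of $\psi^*$ lie between $\gamma=1/B$ and $L=4\exp\tau$, and A2 holds. Since $4\eta/(\beta^2\gamma)\le\varepsilon/2$, polynomial values of $m$ and $T$ suffice. ∎

### D Proof of Proposition 4

By independence, $D_z=\mathbb E_z[\omega]\,\mathbb E_z^+[r]-\mathbb E_z^+[\omega]\,\mathbb E_z[hr]$. Substituting
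$$\mathbb E_z[\omega]=\mathbb E_z[\omega(1-f)]+\pi_z\mathbb E_z^+[\omega],\qquad\pi_z\mathbb E_z^+[r]=\mathbb E_z[fr]$$
gives the identity in (2). By (5) and (6),
$$D_z\ge\gamma\,\mathbb E_z^+[\omega]\,\mathrm{MSE}_z(h)\ge0.$$

Suppose first that at most a fraction $\gamma/4$ of the stratum's positive examples have $\omega>\kappa$. Then (5) gives $D_z^0\ge\gamma-2\cdot\gamma/4=\gamma/2$, which implies (3).

Otherwise $\mathbb E_z^+[\omega]\ge\kappa\gamma/4$, so
$$AD_z\ge\frac{3L^2}{4\kappa\beta}\,\mathrm{MSE}_z(h).$$
By (6), the inequality $L|a|\le\kappa+L^2a^2/(4\kappa)$, and $\pi_z\ge\beta$,
$$D_z^0\ge-L\,\mathbb E_z^+|f-h|\ge-\kappa-\frac{L^2}{4\kappa\beta}\,\mathrm{MSE}_z(h).$$
Adding the two bounds proves (3), because $L^2/(2\kappa\beta)\ge\gamma/2$. ∎

### E Proof of Theorem 5

Let $\nu_z=\Pr(z\mid s=1)$. By A3, $\beta p_z\le\nu_z\le p_z/\beta$.

**Finding partners.** The initial pool counts $C_z$ are independent Poisson variables with means $\lambda_z=np_z\ge n\beta\nu_z$. Fix a step $t$, and let $J_z$ count the earlier labeled examples from $z$. It is independent of $C_z$, and $\mathbb EJ_z\le T\nu_z\le\kappa\lambda_z/2$.

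The *history* consists of the earlier labeled examples and their partners, including which searches failed. Call $z$ *good* if
$$\nu_z\ge\kappa/K,\qquad J_z\le\lambda_z,\qquad J_z\le C_z.$$
The last condition says that no search in $z$ has failed, so goodness is determined by the history.

The strata that violate the first condition have total $\nu$-mass at most $\kappa$. For the other conditions, Markov's inequality and $\mathbb E[1/(C_z+1)]\le1/\lambda_z$ give
$$\Pr(J_z>\lambda_z)\le\frac\kappa2,\qquad\Pr(J_z>C_z)\le\mathbb EJ_z\cdot\mathbb E\frac1{C_z+1}\le\frac\kappa2 .$$
The expected $\nu$-mass of the strata that are not good is thus at most $2\kappa$.

Let $q_z$ be the probability, given the history, that a search in $z$ succeeds. For a good stratum, all that the history reveals about $C_z$ is that $C_z\ge J_z$. Comparing the Poisson probabilities of $J_z$ and $J_z+1$ gives
$$q_z\ge\frac{\lambda_z}{\lambda_z+J_z+1}\ge\frac{\min(1,\lambda_z)}3\ge q,$$
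where the last step uses $\lambda_z\ge n\beta\kappa/K=2T/K$. In any stratum, a partner that is found has not been used before. It is therefore a fresh draw from that stratum.

**Progress.** Given the history,
$$\mathbb E\langle\theta^*,g_t\rangle=\sum_z\nu_z\Big(\frac{q_z}qAD_z+D_z^0\Big).$$
Since $D_z\ge0$, inequality (3) bounds the bracket for every good stratum. For any other stratum the bracket is at least $-2$, which is at most $3$ below the right side of (3). Taking expectations over the history,
$$\mathbb E\langle\theta^*,g_t\rangle\ge\tfrac{\beta\gamma}2\,\mathbb E\,\mathrm{MSE}(h_t)-7\kappa .$$

By (4), the inner product of $\theta_t$ with the pair term is at most
$$\frac Aq\big(\omega(x)\omega(x^+)-\omega(x^+)\omega(x)\big)=0.$$
Hence $\langle\theta_t,g_t\rangle\le\kappa$.

A search succeeds with overall probability at most $\sum_z\nu_z\Pr(C_z\ge1)\le u$. Since $q\le u\le1$,
$$(\mathbb E\|g_t\|^2)^{1/2}\le2+16LA\sqrt u/q\le V.$$
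Now (7) and convexity yield
$$\tfrac{\beta\gamma}2\,\mathbb E\,\mathrm{MSE}(\bar h)\le8\kappa+\frac{36L^2A\sqrt u}{q\sqrt T}.$$
If $Tq^2/u\ge C$, the right side is at most $9\kappa=\varepsilon\beta\gamma/2$, as required.

**The choice of $T$.** If $2T\ge K$, then $Tq^2/u\ge T/9\ge C$. Otherwise $Tq^2=4T^3/(9K^2)$. In the first case of the theorem, this is at least $C$, and $u\le1$. In the second case, $u\le2Tb/(\beta\kappa K)$, so $Tq^2/u\ge2\beta\kappa T^2/(9bK)\ge C$.

Finally, each labeled example takes at most $1/\beta$ draws in expectation. ∎

### F Proof of Theorem 6

The attributes are a number $a\in\{0,\frac12\}$ and the bits of a uniform stratum $z$, scaled to have norm at most $\frac12$. Let $w^*\cdot x=a$. In world $j\in\{0,1\}$, take $\psi^*(v)=(v-v_j)/10$, with $v_0=\frac3{10}$ and $v_1=\frac12$. Thus $f=1$ when $a=\frac12$, and $f=v_j$ when $a=0$.

A stratum is described by the pair $(\Pr(a=\frac12\mid z),\,e_z)$. In world 0, every stratum has $(\frac12,\frac56)$. In world 1, each stratum independently has $(\frac34,1)$ or $(\frac14,\frac13)$, with equal probability. All these distributions are regular: the label rates are at least $5/24$, and $\mathbb E_z^+[a]\ge\frac15\ge\psi^*(1)+\frac1{10}$.

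After averaging over the random choices, one example from any stratum has the same law in both worlds:
$$\Pr(a=\tfrac12)=\tfrac12,\qquad\Pr(a=\tfrac12,s=1)=\tfrac5{12},\qquad\Pr(a=0,s=1)=\tfrac18 .$$
Among at most $\sqrt K$ examples, no stratum repeats with probability at least $\frac12$. The two worlds can therefore be coupled so that the learner returns the same $h$ with probability at least $\frac12$.

Every stratum has $\Pr(a=0\mid z)\ge\frac14$. Hence the errors of any $h$ in the two worlds add up to at least $\frac14\cdot\frac12(v_1-v_0)^2=\frac1{200}$. One world has expected error at least $1/800$, and so does one of the distributions in that world. ∎

### G Proof of Theorem 7

Suppose that such a learner exists. We use it to distinguish LWE samples from uniform ones for all large $N$.

Let $q_1<q_2$ be the two smallest primes above $N^5$, so $q_2\le4N^5$. Take $Q=q_1q_2$. Except with negligible probability, the coordinates of $\sigma$ and all noise terms used have absolute value at most $N$. We condition on this and fix $\sigma$.

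Let $M=N^7$, let $U$ be uniform on $\mathcal X=\{-M,\dots,M\}^{N+1}$, and define
$$t(v)=v_{N+1}-\sum_{i\le N}\sigma_iv_i .$$
On $\mathcal X$ we have $|t|\le(N^2+1)M<Q$. A point is *positive* if $t(v)\ne0$.

**Step 1: the classes.** Let $Z=2((N+1)M^2+1)$. The attributes of an example are $(v\otimes v,1)/Z$ and the bits of its stratum, scaled to have norm at most $\frac12$. The function $t^2-\frac12$ is linear in $(v\otimes v,1)$, with weights of norm at most $N^3+2$. Its absolute value is at least $\frac12$. The classes are therefore separable with margin $\gamma=N^{-19}$.

The negative mass $b=U(t=0)$ satisfies
$$N^{-10}\le b\le\tfrac12.$$
Indeed, $b=\Pr(|\sum_i\sigma_iv_i|\le M)/(2M+1)$. For the lower bound we may assume $\sigma\neq0$. Add independent uniform noise on $[-\frac12,\frac12]$ to each $v_i$. This changes the sum by at most $N^2/2\le M/2$. The new sum has a symmetric log-concave density supported in $[-2N^2M,2N^2M]$. It thus lies in $[-M/2,M/2]$ with probability at least $1/(4N^2)$.

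**Step 2: sampling positive points.** Let $P_i$ be uniform on $\{v\in\mathcal X:t(v)\not\equiv0\bmod q_i\}$, and let $P=\frac12(P_1+P_2)$. Then $P$ is supported on positive points. A nonzero $t(v)$ is not divisible by both primes, so
$$U(v)\le2P(v)\quad\text{for all positive }v.\tag{8}$$

We can sample $P_i$ without knowing $\sigma$. Given an LWE sample $(a,a')$, choose a uniform nonzero $\lambda\in\mathbb Z_{q_i}$ and form
$$\bar v=\lambda\,(a,\ a'+N+1)\bmod q_i.$$
Then $t(\bar v)\equiv\lambda(\xi+N+1)$ is a uniform nonzero residue. It is independent of the uniform vector $\lambda a$. Hence $\bar v$ is uniform among the residue vectors with $t\not\equiv0$.

Take the shortest integer interval that starts at $-M$, contains $M$, and has size divisible by $q_i$. Lift each coordinate of $\bar v$ to a uniform representative in this interval. If a coordinate exceeds $M$, start again with a new sample and the same $i$. This happens with probability at most $(N+1)q_i/(2M)=o(1)$, and the accepted vector has law $P_i$.

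The procedure therefore samples $P$ from LWE inputs. From uniform inputs, it samples $U$.

**Step 3: three kinds of strata.** Let $H$ be the law of $(v,s)$ in which $v\sim P$ and $s$ is an independent fair bit. This is a stratum with only positive examples and propensity score $\frac12$.

Let $S$ be the following mixture:

- with probability $\frac12$, $v\sim P$ and $s=1$;
- with probability $\frac38$, $v\sim P$ and $s=0$;
- with probability $\frac18$, $v\sim U$ and $s=0$.

Both laws can be sampled by Step 2. However, $S$ need not be a valid stratum, because its propensity score can vary with $v$. We write it as the average of two valid strata.

On positive points, $S$ has mass function $G=\frac78P+\frac18U$, with total mass $\mu=1-b/8\ge\frac{15}{16}$. Its propensity score is $e(v)=P(v)/(2G(v))$, which lies in $[\frac49,\frac47]$ by (8). The $G$-weighted mean of $e(v)$ is $\bar e=1/(2\mu)\in[\frac12,\frac8{15}]$. In particular, $|e(v)-\bar e|\le\frac18$. Define
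$$G_\pm=G\cdot\big(1\pm4(e(v)-\bar e)\big),\qquad e_\pm=\bar e\pm\tfrac14 .$$
Both $G_+$ and $G_-$ have total mass $\mu$ and lie between $G/2$ and $3G/2$.

Let $S_\pm$ have mass function $G_\pm$ on positive points, mass function $U/8$ on negative points, and constant propensity score $e_\pm\in[\frac14,\frac45]$. Its label rate is at least $\frac15$. We have
$$\tfrac12(G_++G_-)=G,\qquad\tfrac12(e_+G_++e_-G_-)=\bar eG+(e(v)-\bar e)G=\tfrac12P,$$
so $S=\frac12(S_++S_-)$.

The difference $\Delta=\frac12(S_+-S_-)$ vanishes on negative points. On positive points, $|\Delta(v,s)|\le\frac34G(v)\le P(v)$ by (8). Therefore
$$\tfrac12(S_+^{\otimes2}+S_-^{\otimes2})=S^{\otimes2}+\Delta^{\otimes2},\qquad|\Delta|\le2H.\tag{9}$$

**Step 4: real and simulated data.** Set $\varepsilon=N^{-22}$ and $K=N^j$, for a constant integer $j\ge\max(36,88c/\delta)$. Put $n=\lceil K^{2/3-\delta/2}\rceil$ and $\rho=n/K$. Since $d\le N^3$, the learner uses at most $K^{2/3-\delta}N^{44c}\le n$ examples. Also, $\rho\le K^{-1/3}\le N^{-12}$.

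In the *real* experiment, each stratum independently produces a list of examples:

- With probability $\rho$ it is *frequent*, and it produces $\mathrm{Poisson}(1)$ examples from $H$.
- Otherwise it is *rare*. It picks one of $S_+,S_-$ uniformly and produces $\mathrm{Poisson}(\rho)$ examples from it.

All examples are then shuffled. Given the kinds of the strata and the total number of examples, they are independent draws from a $(\gamma,1,\frac15)$-regular distribution. Its frequencies $p_z$ are proportional to the Poisson means.

The *simulated* experiment is the same, except that rare strata use $S$. It can be run on LWE samples.

Let $R_1$ and $R_0$ be the real and simulated laws of one stratum's list. We bound $\sum(\sqrt{R_1}-\sqrt{R_0})^2$ according to the length of the list.

- On lists of length $0$ or $1$, the laws agree.
- On lists of length $2$, (9) gives $|R_1-R_0|\le2\rho^2H^{\otimes2}$. The frequent case alone gives $R_0\ge\frac\rho6H^{\otimes2}$. These lists contribute at most $\sum(R_1-R_0)^2/R_0\le24\rho^3$.
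- On longer lists, only the rare case differs. These lists contribute at most $\sum|R_1-R_0|\le2\Pr(\mathrm{Poisson}(\rho)\ge3)\le\rho^3/3$.

Squared Hellinger distance is subadditive over independent strata. The total variation distance between the two datasets is thus at most
$$\sqrt{25K\rho^3}=5\,n^{3/2}/K=o(1).\tag{10}$$

**Step 5: the distinguisher.** Run the simulated experiment on the input samples, and reject if it produces fewer than $n$ examples. Otherwise give the first $n$ to the learner, which returns $h$. Use fresh samples to estimate
$$\Gamma(h)=\frac1K\sum_z\Big(\mathbb E_{v\sim P}\,h(z,v)-\mathbb E_{v\sim U}\,h(z,v)\Big)$$
to within $N^{-10}/8$, with failure probability $o(1)$. Accept if the estimate exceeds $N^{-10}/4$. All of this takes time polynomial in $N$.

On uniform inputs, the sampler for $P$ produces $U$. The estimated quantity is then zero, and the acceptance probability is $o(1)$.

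For LWE inputs, consider first the real experiment. With probability $1-o(1)$, there are at least $n$ examples and at most $2n$ frequent strata. In that event the Poisson means sum to at most $3n$, so each rare stratum has $p_z\ge1/(3K)$. In a rare stratum, the mass function of $v$ is at least $\max(P,U)/16$. By the Cauchy–Schwarz inequality, for both $W=P$ and $W=U$,
$$\frac1K\sum_{z\text{ rare}}\mathbb E_{v\sim W}|h-f|\le\sqrt{48\,\mathrm{MSE}(h)} .$$
Since $\Gamma(f)=b$, it follows that
$$\Gamma(h)\ge b-14\sqrt{\mathrm{MSE}(h)}-4\rho .$$

By Markov's inequality, $\mathrm{MSE}(h)\le10\varepsilon$ with probability at least $0.9-o(1)$. Hence $\Gamma(h)\ge N^{-10}/2$ with probability at least $0.9-o(1)$. For fixed $\sigma$, this event depends only on the dataset and the learner's own randomness. By (10), it also has probability at least $0.9-o(1)$ in the simulated experiment.

The distinguisher therefore has advantage at least $0.9-o(1)$, which contradicts the LWE assumption. ∎
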